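# FROM MEMBERSHIP INFERENCE TO RECONSTRUCTION: A TIGHT BOUND FOR QUIET RANDOM MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD on Random Mixtures (SGDRM) protects $n$ records by publishing noisy random linear combinations of them. We ask whether the records stay hidden once their membership can be detected. Suppose that the mixture width is at most $\sqrt n$, that the dimension and noise level are at most polynomial in $n$, and that the mixtures are *quiet*: no candidate record stands out in a single mixture. We show that if an unbounded attacker who knows the candidates can infer membership with constant average advantage from polynomially many mixtures, then an attacker who knows no record can reconstruct $\Omega(n/\log n)$ records, up to sign and to any constant accuracy. The attack uses $n^{O(\log\log n)}$ mixtures and operations, and with high probability has no false outputs. The order of this exponent is optimal, even for unbounded attackers. For quiet mixtures with Poisson sampling at secretly perturbed rates, the cost becomes polynomial and the implication holds record by record.

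## 1 INTRODUCTION

In the data-breach model of Lee et al. (2018), the attacker sees everything that is fed to the training algorithm. Their SGDRM algorithm therefore trains on random mixtures of the records. Its differential privacy guarantee needs a noise variance that grows with the number of mixtures. Much of its appeal, however, comes from a different observation: wide mixtures look random even with little noise. One may hope that, long after an attacker can recognize a known record, the mixtures still conceal the records that the attacker does not know.

We determine how far this hope is justified for quiet mixtures. We assume no incoherence, separation or genericity of the data. The argument rests on one principle:

*Membership can only be detected through records that low-degree polynomials partly isolate, and such records can be extracted.*

A moment that is known to inverse-polynomial precision carries $O(\log n)$ bits. Inferring $n$ membership bits therefore takes about $n/\log n$ independent moments, which forces many records to have polynomial leverage $\Omega(1/\log n)$. Extracting such a record takes $O(\log\log n)$ further degrees, each at polynomial cost. A matching lower bound shows that this last cost is unavoidable for SGDRM.

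**Related Work:** Mixing also underlies InstaHide (Huang et al., 2020), which was attacked by Carlini et al. (2021). Accurate reconstruction implies membership inference (Balle et al., 2022). In the other direction, the generic reduction of Salem et al. (2023) loses a factor equal to the size of the data support. Levi & Dagan (2026) give a reduction for arbitrary learners in their attack model, starting from a test with false-positive rate $O(1/n^2)$. Our result is specific to mixtures, but it needs only constant advantage, and our attack receives neither the test nor the candidates.

Inverting SGDRM is an instance of overcomplete dictionary learning. The guarantees of Goyal et al. (2014) depend on the conditioning of tensor powers of the dictionary, and those of Barak et al. (2015) and Ma et al. (2016) on its spectral norm. Our hypothesis is instead that the release leaks membership.

We borrow several tools: the cumulant formula of Good (1975), the iterated projections of Liu & Li (2022) and Diakonikolas & Kane (2024), the random reweighting idea of Barak et al. (2015), and the paired-sample game of Steinke & Zakynthinou (2020). Leverage scores are known to govern per-record privacy in linear models (Wang, 2019; Dorseuil et al., 2026).

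## 2 PROBLEM FORMULATION AND THE ATTACK

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm; $\|\cdot\|_{\rm op}$ is the operator norm; $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the total variation norm of a signed measure; $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$; $*$ is convolution; and $\delta_0$ is the unit mass at zero. Logarithms are natural. Algorithms use real arithmetic, Gaussian draws and eigendecompositions.

The dataset is a list $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ with $\|x_j\|\le1$, where each record stacks a feature vector and its label. Fix a **mixture width** $\ell\in[1,n]$ and a noise level $\sigma\ge0$. Put $p=\ell/n$ and $\Lambda=nd(2+\sigma)$. Each mixture is an independent copy of

$$Y=\ell^{-1/2}\sum_{j=1}^n\sqrt{N_j}\,G_jx_j+\sigma Z,$$

where $G_j\sim\mathcal N(0,1)$, $Z\sim\mathcal N(0,I)$ and the counts $N_j$ are independent. **SGDRM** takes $N_j\sim\mathrm{Bern}(p)$, and we then set $w_j=1$. **Poisson mixtures with rates $w$** take $N_j\sim\mathrm{Poi}(pw_j)$, which corresponds to sampling with replacement.

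For any list $X$, define

$$\Gamma_X=\sigma^2I+\frac1{|X|}\sum_{x\in X}xx^\top,\qquad \rho_X=\frac1\ell\max_{x\in X}x^\top\Gamma_X^{-1}x .$$

If $\sigma=0$, we work in the span of $X$. **Quiet** means that $\rho_X$ is at most inverse logarithmic, as specified in each theorem. The condition $\rho_X\le1/(C\log n)$ holds for every list once $\ell\sigma^2\ge C\log n$. It also holds without noise if $\max_x x^\top\Gamma_X^{-1}x=O(d)$ and $\ell\gg d\log n$. It does not cover the narrower noiseless mixtures in the experiments of Lee et al. (2018).

We measure membership inference as follows. A **pool** $U$ consists of $n$ pairs $(x_j^0,x_j^1)$ in the unit ball. The dataset is $X_b=(x_j^{b_j})_j$ for a uniform $b\in\{0,1\}^n$. If $R$ is a release of $T$ mixtures, let

$$\mathrm{Adv}_U(T)=\frac1n\sum_{j=1}^n\mathrm{TV}\big(\mathrm{Law}(R\mid b_j=0),\ \mathrm{Law}(R\mid b_j=1)\big).$$

This is the average advantage of an unbounded attacker who knows $U$.

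The mixtures cannot reveal the sign of a record, so we measure reconstruction by $\mathrm{dist}(x,x')=\|xx^\top-x'x'^\top\|$. For unit vectors, this is at least $\min_\pm\|x\pm x'\|$. A list of guesses is **$\eta$-sound** if every guess is within distance $\eta$ of a record. It **recovers** $x_i$ if some guess is within distance $\eta$ of $x_i$.

The link between the two attacks is a leverage score. Let $\phi_k(u)=(u^{\otimes2},u^{\otimes4},\dots,u^{\otimes2k})$ and $\phi_j=\phi_k((\ell\Gamma_X)^{-1/2}x_j)$. Define

$$\tau_i(k,B)=\phi_i^\top\Big(\sum_j\phi_j\phi_j^\top+B^{-2}I\Big)^{-1}\phi_i .$$

Equivalently,

$$\frac1{\tau_i(k,B)}=\min\Big\{\sum_j\langle F,\phi_j\rangle^2+\frac{\|F\|^2}{B^2}:\ \langle F,\phi_i\rangle=1\Big\}.\tag{1}$$

By (1), deleting other records with the coordinates held fixed cannot decrease $\tau_i$. Neither can replacing every $u$ by $Ou$ and $B$ by $a^kB$, if $a\ge\max(1,\|O^{-1}\|_{\rm op}^2)$.

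Algorithm 1 is the attack. It knows $n,\ell,\sigma$ and takes parameters $k,B,L\ge1$ and $\eta\in(0,1)$. Put $\theta=\eta^2/64$, and let $s$ be the least integer with $\kappa:=(1-\theta/3)^{2s}\le\theta/(200L)$. For a polynomial $f$, write $\mathsf S[f]=\sum_jw_jf(x_j)$. The symbol $\hat{\mathsf S}[f]$ denotes its estimate from fresh mixtures, constructed in Lemma 1.

---

**Algorithm 1** Reconstruction from Random Mixtures

---

1. Compute the empirical second moment $\hat\Gamma$ of the mixtures. Set $u(x)=(2\ell\hat\Gamma)^{-1/2}x$ and $B\leftarrow3^kB$.
2. Set $\psi_0=1$. For $m=1,\dots,k$, set $\chi_m=\psi_{m-1}\otimes u\otimes u$ and $\psi_m=Q_m\chi_m$. The rows of $Q_m$ are the top $n$ eigenvectors of $\hat{\mathsf S}[\chi_m\chi_m^\top]$, or all of them if there are fewer.
3. Set $\psi=(\psi_1,\dots,\psi_k)$, $\tilde H=\hat{\mathsf S}[\psi\psi^\top]+2B^{-2}I$ and $y=\tilde H^{-1/2}\psi$.
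4. Run steps 5–8 for $\lceil(4n)^{11/\theta^2}\rceil$ independent trials.
5. Draw $g=(g_0,G)\in\mathbb R\times\mathbb R^{d\times d}$ with i.i.d. $\mathcal N(0,\theta^2/(4\log4n))$ entries. Skip the trial if $\|g\|>d+3$. Set $D(x)=\|x\|^4+x^\top Gx+g_0$ and $P=(1-D/3)^{2s}$.
6. Let $e$ be a top unit eigenvector of $\hat{\mathsf S}[Pyy^\top]$. Set $W=P\langle e,y\rangle^2$ and $\hat\mu=\hat{\mathsf S}[W]$. Skip the trial if $\hat\mu<\kappa/(100L)$.
7. Choose $\hat x$ in the unit ball so that $\hat x\hat x^\top$ is nearest to $\hat V=\hat{\mathsf S}[Wxx^\top]/\hat\mu$.
8. Output $\hat x$ if $\hat{\mathsf S}[W\,\mathrm{dist}(\cdot,\hat x)^2]\le50\theta\hat\mu$.

---

Thm. 1 and Thm. 2 give matching bounds for SGDRM. Thm. 3 treats the perturbed variant, and Thm. 4 is the underlying guarantee for the attack.

**Theorem 1** (Membership inference implies reconstruction). *Fix $c\ge1$ and $\alpha,\eta\in(0,1)$. There is a constant $C$ such that the following holds as $n\to\infty$. Consider SGDRM with $\ell\le\sqrt n$ on any pool with $\rho_U\le1/(C\log n)$. Suppose that $\mathrm{Adv}_U(T)\ge\alpha$ for some $T\le n^c$. Then Algorithm 1, with parameters that do not depend on $U$, uses at most*

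$$\Lambda^{C\log\log n}$$

*mixtures and operations. With probability $1-o(1)$, its output is $\eta$-sound and recovers at least $n/(C\log n)$ records.*

**Theorem 2** (The exponent is optimal). *There are constants $c_0,\eta_0>0$ such that, for infinitely many $n$, there is a random pool with $d\le n$ for which SGDRM with $\ell=\sqrt n$ and $\sigma=1$ (so that $\rho_U\le n^{-1/2}$) has both of the following properties.*

*(a) With probability $1-o(1)$ over the pool, $\mathrm{Adv}_U(n^{22})=1-o(1)$.*

*(b) Consider any attacker, however powerful, who knows the distribution of the pool and sees only $n^{c_0\log\log n}$ mixtures. The probability that its output is $\eta_0$-sound and recovers more than $n/\log^2n$ records is $o(1)$.*

In **jittered mixing** with parameter $\gamma\in(0,1/4]$, the owner draws secret rates once, independently from the density $\gamma^{-1}\cos^2(\pi(w-1)/2\gamma)$ on $[1-\gamma,1+\gamma]$. The owner then publishes Poisson mixtures with these rates. Let $\mathrm{Adv}_i(T)$ be the total variation distance between releases of $T$ mixtures with and without $x_i$. This is the advantage of an unbounded attacker who knows every record.

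**Theorem 3** (Jittered mixing). *Let $\rho=\rho_X\le1/8$.*

*(a) For all $i,k,B,T$,*

$$\mathrm{Adv}_i(T)\le\frac2\gamma\sqrt{\tau_i(k,B)}+T\Big(\frac{4^k}B+5n^2(4\rho)^k+5n^2e^{-1/(25\rho)}\Big).$$

*(b) Fix $\alpha,\eta\in(0,1)$, and suppose that $1/\rho\ge25\log(30n^2T/\alpha)$. Algorithm 1 can be run with $T^{C_1}\Lambda^{C}$ mixtures and operations, where $C_1$ is absolute and $C$ depends only on $\alpha,\gamma,\eta$. With probability at least $1-1/(10n)$, its output is then $\eta$-sound and recovers every record with $\mathrm{Adv}_i(T)\ge\alpha$.*

Part (a) also shows that jitter can give long-lived protection, because $\sum_i\tau_i(k,B)\le\binom{d+2k}{d}$ for every $B$. For fixed $d$ and $\gamma$, take $\sigma=1$, $\ell=\sqrt n$, $k=\lceil n^{1/(2d)}\rceil$ and $B\to\infty$. On every dataset, the average advantage is then still $o(1)$ after $\exp(n^{1/(3d)})$ mixtures.

**Theorem 4** (Leverage implies reconstruction). *There is an absolute constant $C_0$ with the following property. Let $\rho_X\le1$ and $s_0=\eta^{-4}\log(3L)$. Consider either Poisson mixtures with unknown rates in $[3/4,5/4]$, or SGDRM with $p\le2^{-C_0(k+s_0)}$. Algorithm 1 uses at most $(k^kB)^{C_0}(s_0\Lambda)^{C_0s_0}$ mixtures and operations. With probability at least $1-1/(10n)$, its output is $\eta$-sound and recovers every record with $\tau_i(k,B)\ge1/L$.*

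## A PROOF OF THEOREM 4

**Whitening:** Write $\Gamma=\Gamma_X$. The covariance of $\Gamma^{-1/2}Y$ lies between $\frac34I$ and $\frac54I$. Given the counts, this vector is Gaussian, and the trace of its conditional covariance has mean and variance $O(d)$. Hence $\mathbb E\|\Gamma^{-1/2}Y\|^4=O(d^2)$. By Chebyshev's inequality, $\mathrm{poly}(n,d)$ mixtures give $\frac12\Gamma\preceq\hat\Gamma\preceq\frac32\Gamma$, except with probability $1/(30n)$. In particular, the two matrices have the same range.

Put $A=(2\hat\Gamma)^{-1/2}$ and $u_j=u(x_j)$. Then

$$\|u_j\|\le1,\qquad \mathrm{Cov}(AY)\preceq2I,\qquad \|A^{-1}\|_{\rm op}^2\le3(1+\sigma^2).$$

By the remark after (1), step 1 does not decrease any leverage. From now on, $B$ has its updated value.

**Estimating sums:** Write an even polynomial as $f=\sum_m\langle F_m,u^{\otimes2m}\rangle$ with symmetric $F_m$, and let $|f|=\sum_m\|F_m\|$. This norm is submultiplicative.

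**Lemma 1.** *Let $f$ be even, of degree at most $2K$, with $f(0)=0$. For SGDRM, assume $2^{K+1}p\le1$. Then $\mathsf S[f]$ can be estimated within $\xi$, with failure probability $\delta$, using $(2K)^{O(K)}(1+n|f|/\xi)^2/\delta$ mixtures and evaluations of $f$ at complex points.*

*Proof.* The odd cumulant tensors of $AY$ vanish. The even ones are

$$\mathcal K_{2a}=(2a-1)!!\,\beta_a\,p\sum_jw_ju_j^{\otimes2a}+\mathbf 1_{a=1}\sigma^2A^2 .$$

Here $\beta_a=1$ for Poisson counts. For Bernoulli counts, $\beta_a=\sum_{i=1}^a(i-1)!\,S(a,i)(-p)^{i-1}$, where $S(a,i)$ are the Stirling numbers of the second kind. Since $(i-1)!\,S(a,i)\le i^{a-1}\le2^{(i-1)(a-1)}$, we have $|\beta_a|\le a^a$ for all $a$, and $\beta_a\ge2/3$ for $a\le K$.

Flatten $\mathcal K_{2a}$ to a square matrix. From $(u_ju_j^\top)^{\otimes a}\preceq u_ju_j^\top\otimes I$ we get $\|\mathcal K_{2a}\|_{\rm op}\le2(2a^2)^a$.

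Fix $m\le K$, and put $q=2m$ and $\omega=e^{2\pi\mathrm i/q}$. Form $V=\sum_{t=1}^q\omega^tAY_t$ from $q$ mixtures. The joint cumulant of $a$ copies of $V$ and $a'$ copies of $\bar V$ is $q\mathcal K_{a+a'}$ if $q$ divides $a-a'$, and is zero otherwise. The moment–cumulant formula gives $\mathbb EV^{\otimes q}=q\mathcal K_q$.

Apply the same formula to $\mathbb E|\langle F_m,V^{\otimes q}\rangle|^2$. One partition separates the $V$ slots from the $\bar V$ slots, and contributes the squared mean. In every other contributing partition, each block has equally many slots of the two kinds. Its contribution is a quadratic form in $F_m$ whose matrix is a tensor product of matrices $q\mathcal K_{2a}$, so it is at most $(4q^3)^q\|F_m\|^2$. There are at most $(2q)^{2q}$ partitions. The variance is therefore at most $(16q^5)^q\|F_m\|^2$.

The value $\langle F_m,V^{\otimes q}\rangle$ is obtained by interpolating $f$ along the line $u=tV$. Divide its real part by $q$, subtract the known noise term, and divide by $(q-1)!!\,\beta_mp\ge2/(3n)$. Summing over $m$ gives an unbiased estimate. Average independent copies and apply Chebyshev's inequality. ∎

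We compute every estimate in steps 2–8 to Frobenius accuracy

$$\xi=\frac{\theta\kappa}{10^5k^2nLB^2},$$

and we symmetrize matrix estimates. Every queried polynomial is even, vanishes at zero, and has degree at most $2K$, where $K=2k+4s+2$ and $s=O(s_0)$.

The coordinates of $\chi_m$ and $\psi$ have norm at most $1$, and $|\langle e,y\rangle|\le\sqrt kB$ in the same norm for unit $e$. Since $x=\sqrt\ell A^{-1}u$, we also have $|P|\le\Lambda^{O(s)}$. Step 2 evaluates $\psi$ in $\mathrm{poly}(n,d,k)$ operations, and step 7 is an eigenvector computation. Lemma 1 thus makes all estimates accurate within the stated cost, except with probability $1/(30n)$. We assume that they are accurate.

**Compression:** We have $\psi_m=\Pi_mu^{\otimes2m}$, where $\Pi_m=Q_m(\Pi_{m-1}\otimes I)$ has orthonormal rows. The matrix $\mathsf S[\chi_m\chi_m^\top]$ has rank at most $n$, so its compression to the discarded eigenspace has operator norm at most $2\xi$. Each record therefore loses at most $4\xi$ in squared norm at each step. By induction,

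$$\|(I-\Pi_m^\top\Pi_m)u_j^{\otimes2m}\|^2\le4m\xi .$$

Let $\tau_i\ge1/L$, and let $F=(F_m)_m$ attain the minimum in (1). Put $h=(\Pi_mF_m)_m$. Then $\|h\|^2\le\|F\|^2\le LB^2$, and for every $j$,

$$|\langle h,\psi(x_j)\rangle-\langle F,\phi_k(u_j)\rangle|\le2k\sqrt\xi\,\|F\|\le\frac1{2\sqrt n}.$$

Hence $\langle h,\psi(x_i)\rangle\ge1/2$ and $h^\top\tilde Hh\le\frac54(\sqrt L+\frac12)^2+3L\le6L$. Also $\tilde H\succeq\mathsf S[\psi\psi^\top]+B^{-2}I$. By Cauchy–Schwarz, we obtain

$$\mathsf S[yy^\top]\preceq I,\qquad\|y(x_i)\|^2\ge\frac1{24L}.\tag{2}$$

**Soundness:** Put $\mu=\mathsf S[W]$, and note that $W\ge0$. A trial that passes step 6 has $\xi\le10^{-3}\theta\hat\mu$. If it outputs $\hat x$, then $\mathsf S[W\,\mathrm{dist}(\cdot,\hat x)^2]\le51\theta\mu$. Some record is therefore within distance $\sqrt{51\theta}\le\eta$ of $\hat x$.

**Recovery:** Let $\mathcal E$ be the symmetric set of those $g$ with $\|g\|\le d$ and $|g_0+x_j^\top Gx_j|\le\theta$ for all $j$. Gaussian tails and Markov's inequality give $\Pr(g\in\mathcal E)\ge1/4$. Let $a=(\|x_i\|^4,-2x_ix_i^\top)$, so that $\|a\|^2\le5$. The Gaussian shift formula and the symmetry of $\mathcal E$ give

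$$\Pr(g\in a+\mathcal E)\ge\tfrac14(4n)^{-10/\theta^2}.$$

Except with probability $1/(30n)$, every $i$ has such a trial. That trial passes step 5, and in it $|D(x_j)-\mathrm{dist}(x_j,x_i)^2|\le\theta$ for all $j$.

Squared distances between records are at most $2$. Thus $P(x_i)\ge\kappa$, while $P(x_j)\le(1-2\theta/3)^{2s}\le\kappa^2$ whenever $\mathrm{dist}(x_j,x_i)^2\ge3\theta$. By (2), the top eigenvalue of $\mathsf S[Pyy^\top]$ is at least $\kappa/(32L)$. So $\mu\ge\kappa/(60L)$, and the trial passes step 6.

Give record $j$ the probability $\pi_j=w_jW(x_j)/\mu$. By (2), the records at squared distance at least $3\theta$ from $x_i$ have total probability at most $\kappa^2/\mu\le0.3\theta$. Hence

$$\sum_j\pi_j\,\mathrm{dist}(x_j,x_i)^2\le4\theta .$$

Jensen's inequality and the accuracy of the estimates give $\|\hat V-x_ix_i^\top\|\le2.5\sqrt\theta$. It follows that $\mathrm{dist}(\hat x,x_i)\le5\sqrt\theta\le\eta$. Finally, $\sum_j\pi_j\,\mathrm{dist}(x_j,\hat x)^2\le49\theta$ by Minkowski's inequality, so step 8 outputs $\hat x$. ∎

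## B QUIET MIXTURES DEPEND ONLY ON LOW MOMENTS

In this section, the records are vectors $u_j$ with $\|u_j\|^2\le\rho\le1/8$, and a mixture is $\sum_j\sqrt{N_j}G_ju_j+\mathcal N(0,\Xi)$. We assume that all records lie in a subspace of dimension at most $2n$, and that $\Xi$ acts as the identity on its orthogonal complement. This holds in each application below. Write $g_u=\mathcal N(0,uu^\top)$ and $g_*=\mathcal N(0,I/4)$.

**Lemma 2.** *For real numbers $c_j$,*

$$\Big\|\sum_jc_j(g_{u_j}-\delta_0)*g_*\Big\|_1\le4^k\Big\|\sum_jc_j\phi_k(u_j)\Big\|+\|c\|_1(4\rho)^k .$$

*Proof.* Let $L_u$ be the density of $g_u*g_*$ relative to $g_*$. For independent standard Gaussians $G,G'$,

$$\mathbb E_{g_*}L_uL_{u'}=\mathbb Ee^{4GG'\langle u,u'\rangle}=\sum_{m\ge0}\binom{2m}m4^m\langle u,u'\rangle^{2m}.$$

The squared $L^2(g_*)$ norm of $\sum_jc_j(L_{u_j}-1)$ is therefore at most $\sum_{m\ge1}16^m\|\sum_jc_ju_j^{\otimes2m}\|^2$. The terms with $m>k$ sum to at most $\|c\|_1^2(4\rho)^{2k}$. Finally, the $L^1$ norm is at most the $L^2$ norm. ∎

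The factor $g_*$ is supplied by the noise together with the other records. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $\rho$, and let $\mathbb E\Sigma\succeq\lambda I$. Then, for $t\in[0,1]$,

$$\Pr(\Sigma\not\succeq t\lambda I)\le De^{-(1-t)^2\lambda/(2\rho)}.\tag{3}$$

Given the counts, a mixture has law $\mathcal N(0,\Sigma)$ with $\Sigma=\Xi+\sum_jN_ju_ju_j^\top$. Restrict to the subspace above, split $\Xi$ into small deterministic summands, and view Poisson counts as limits of Bernoulli sums. For independent Bernoulli or Poisson counts, (3) gives

$$\mathbb E\Sigma\succeq\tfrac7{16}I\quad\Longrightarrow\quad\Pr(\Sigma\not\succeq I/4)\le\zeta:=2ne^{-1/(25\rho)}.\tag{4}$$

When $\Sigma\succeq I/4$, the law $\mathcal N(0,\Sigma)$ has $g_*$ as a convolution factor. So whenever the conclusion of (4) holds, every signed measure $\nu$ satisfies

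$$\mathbb E\|\nu*\mathcal N(0,\Sigma)\|_1\le\|\nu*g_*\|_1+\zeta\|\nu\|_1.\tag{5}$$

**Lemma 3.** *Let $n\ge16$ and $p\le n^{-1/2}$. Let $\mu,\mu'$ be the laws of one SGDRM mixture of $(u_j)_{j\le n}$ and of $(u'_j)_{j\le n}$. Suppose that $\Xi+p\sum_ju_ju_j^\top\succeq I/2$, and likewise for $u'$. For every integer $1\le a_0\le1/(8\rho)$,*

$$\|\mu-\mu'\|_1=O\Big((4a_0)^k\Big\|\sum_j\big(\phi_k(u_j)-\phi_k(u_j')\big)\Big\|+n(4a_0\rho)^k+n(2p)^{a_0}+n\zeta\Big).$$

*Proof.* Put $r=p/(1-p)\le2p\le1/2$. For $t\in[0,1]$, define the signed measure

$$\beta_u^t=(1-p)^t\sum_{a\ge0}\binom tar^ag_u^{*a}.$$

This is the $t$-th convolution power of $(1-p)\delta_0+pg_u$. Let $\mu_t$ be the convolution of $\mathcal N(0,\Xi)$ with all $\beta_{u_j}^{1-t}$ and all $\beta_{u_j'}^t$. Then $\mu_0=\mu$, $\mu_1=\mu'$ and $\frac d{dt}\mu_t=\nu*\mu_t$, where

$$\nu=\sum_{a\ge1}\frac{(-1)^{a-1}r^a}a\sum_j\big(g_{\sqrt a\,u_j'}-g_{\sqrt a\,u_j}\big).$$

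Since $|\binom ta|\le1/2$ for $a\ge2$, the absolute values of the coefficients of $\beta_u^t$ sum to at most $e^{-tp}(1+tr+r^2)\le e^{2r^2}$. Over all $2n$ factors, the product of these sums is at most $e^{4nr^2}\le e^{16}$.

After normalization, the absolute coefficients of $\beta_u^t$ define a random count that is positive with probability at least $tr/(1+tr)\ge tp$. The counts thus dominate independent Bernoulli counts for which $\mathbb E\Sigma\succeq I/2$. By (4) and (5),

$$\|\nu*\mu_t\|_1\le e^{16}\big(\|\nu*g_*\|_1+2n\zeta\big).$$

Apply Lemma 2 to the terms of $\nu$ with $a\le a_0$. The remaining terms have total norm at most $2nr^{a_0}$. Integrating over $t$ completes the proof. ∎

## C PROOF OF THEOREM 1

Write $\rho=\rho_U$, $u=(\ell\Gamma_U)^{-1/2}x$ and $\Xi=\sigma^2\Gamma_U^{-1}$. Call $b$ *good* if $\Gamma_{X_b}\succeq\Gamma_U/2$. By (3), $b$ is good except with probability $2ne^{-1/(8\rho)}=o(1)$. We always have $\Gamma_{X_b}\preceq2\Gamma_U$. Choose

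$$a_0=\lceil2c+8\rceil,\qquad k=\Big\lceil\frac{(c+3)\log n}{\log\log n}\Big\rceil,\qquad B=n^{c+3},$$

and let $S_b=\sum_j\phi_k(u_j^{b_j})$.

**Reduction to noisy moments:** For large $C$, both $(4a_0\rho)^k$ and $\zeta$ are at most $n^{-c-3}$. Also $(4a_0)^k=n^{o(1)}$. By Lemma 3, the releases for two good vectors $b,b'$ are at total variation distance at most

$$n^{c+1}\|S_b-S_{b'}\|+O(n^{-2}).$$

Let $\tilde S=S_b+Z'/B$, where $Z'$ is a standard Gaussian on the span of the $2n$ feature vectors. Let $\hat b$ be a good vector minimizing $\|S_{\hat b}-\tilde S\|$. For good $b$, we have $\mathbb E\|S_{\hat b}-S_b\|\le2\sqrt{2n}/B$. Generating the release from $X_{\hat b}$ therefore changes its joint law with $b$ by $o(1)$.

So $\tilde S$ has average membership advantage at least $\alpha/2$ for large $n$. By Pinsker's inequality, advantage $\alpha_j$ on bit $j$ implies $I(b_j;\tilde S)\ge\alpha_j^2/2$. The bits are independent, so

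$$I(b;\tilde S)\ge\sum_jI(b_j;\tilde S)\ge\alpha^2n/8 .$$

**Information forces leverage:** Let $H$ be the sum of $\phi_k(u)\phi_k(u)^\top$ over the pool. The eigenvalues $\lambda_a$ of $B^2H$ are at most $2nB^2$, and $\mathrm{Cov}(S_b)\preceq H$. The Gaussian entropy bound gives

$$I(b;\tilde S)\le\frac12\sum_a\log(1+\lambda_a)\le\frac{1+\log(1+2nB^2)}2\sum_a\frac{\lambda_a}{1+\lambda_a}.$$

The last sum is the total leverage of the pool. It is thus at least $c'n/\log n$, where $c'=c'(c,\alpha)>0$. Each leverage is at most $1$. Hence at least $c'n/(2\log n)$ pool records have leverage at least $c'/(4\log n)$. By Hoeffding's inequality, $X_b$ contains at least a third of them with probability $1-o(1)$.

**Running the attack:** For good $b$, we have $\rho_{X_b}\le2\rho\le1$. By the remarks after (1), the selected records satisfy $\tau_i(k,2^kB)\ge c'/(4\log n)$ within $X_b$. Apply Theorem 4 with parameters $k$, $2^kB$ and $L=4\log n/c'$.

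Here $s_0=O(\log\log n)$ and $k=o(\log n)$, so the condition on $p$ holds. Since $k^k2^kB=n^{O(1)}$, the cost is $\Lambda^{O(\log\log n)}$. ∎

## D PROOF OF THEOREM 2

Let $n=2^m$, with $m$ a power of two. Let $r=\lfloor c_1\log m\rfloor$ for a small constant $c_1>0$. Split the $n$ pairs into $n/m$ blocks of $m$ pairs, and give each block its own $2r$ coordinates. In those coordinates, every pool record of the block is an independent copy of

$$x(t)=r^{-1/2}(\cos t_1,\sin t_1,\dots,\cos t_r,\sin t_r),$$

with $t$ uniform on the torus $(\mathbb R/2\pi\mathbb Z)^r$.

**Part (a):** The first coordinate of a block has mixture variance $1+(nr)^{-1}\sum\cos^2t_1$, where the sum is over the selected records of the block. The variable $\cos^2t_1$ lies in any interval of length $\epsilon$ with probability $O(\sqrt\epsilon)$. There are at most $(n/m)4^m\le n^3$ pairs of selections within blocks. So, with probability $1-O(1/n)$, distinct selections in each block give sums that differ by at least $n^{-8}$.

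Each mixture coordinate has bounded fourth moment. By Chebyshev's inequality, $n^{22}$ mixtures estimate all these variances within $n^{-10}$, with probability $1-O(1/n)$. This determines $b$.

**Part (b):** We show that even the exact moments of a block up to order $2r$ rarely locate any of its records.

Take one vector $\omega\in\mathbb Z^r$ from each pair $\pm\omega$ with $0<\|\omega\|_1\le2r$. Let $\varphi(t)\in\mathbb R^D$ list the functions $\sqrt2\cos\langle\omega,t\rangle/\|\omega\|$ and $\sqrt2\sin\langle\omega,t\rangle/\|\omega\|$. Then $D\le16^r$ and $\|\varphi\|^2\le D$. The Jacobian $J$ of $\varphi$ satisfies $\mathbb EJJ^\top=I$.

Below, $\Delta$ denotes a quantity bounded by $e^{O(r)}$, which may change from line to line. In particular, it bounds the first two derivatives of $\varphi$. Let $\lambda_N$ be the law of $S=\sum_{j\le N}\varphi(t^{(j)})$ for independent uniform $t^{(j)}$.

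**Lemma 4.** *Translating $\lambda_N$ by $v$ changes it by at most $\Delta(1+\|v\|)/\sqrt N$ in $\|\cdot\|_1$.*

*Proof.* We integrate by parts, as in Malliavin calculus. Let $J_j=J(t^{(j)})$ and $M=N^{-1}\sum_jJ_jJ_j^\top$, so that $\mathbb E\|M-I\|^2\le\Delta/N$. Let $\chi\in[0,1]$ be a fixed smooth function of $\|M-I\|^2$ that equals $1$ below $1/8$ and $0$ above $1/4$. Then $\mathbb E(1-\chi)\le\Delta/N$.

Put $a=\chi M^{-1}v$, extended by zero. It satisfies $\|a\|\le2\|v\|$ and $\|\partial_{t^{(j)}}a\|\le\Delta\|v\|/N$. Consider the vector field with components $J_j^\top a/N$ on the product of the tori. The derivative of $S$ along it is $Ma=\chi v$. Its divergence is

$$\frac1N\Big\langle\sum_j\mathrm{Lap}\,\varphi(t^{(j)}),\,a\Big\rangle+\frac1N\sum_j\mathrm{tr}\big(J_j^\top\partial_{t^{(j)}}a\big).$$

The Laplacians $\mathrm{Lap}\,\varphi(t^{(j)})$ are independent and centered, so the divergence has $L^1$ norm at most $\Delta\|v\|/\sqrt N$.

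Thus $|\mathbb E\,\chi\,\partial_vf(S)|\le\Delta\|v\|/\sqrt N$ for every smooth $f$ with values in $[-1,1]$. Apply this to $f(\cdot+hv)$ and integrate over $h\in[0,1]$. Removing $\chi$ costs at most $2\mathbb E(1-\chi)$. ∎

*One block.* Let $\mathcal G=\mathcal N(0,DI)$ and $N=\lfloor(m-1)/15\rfloor$. For small $c_1$ and large $m$, Lemma 4 gives $\|(\delta_0-\mathcal G)*\lambda_N\|_1\le m^{-1/3}$. Convolving 15 such factors gives $\|(\delta_0-\mathcal G)^{*15}*\lambda_{m-1}\|_1\le m^{-5}$. Expanding the power, every Borel set $E$ satisfies

$$\lambda_{m-1}(E)\le m^{-5}+\sum_{i=1}^{15}\binom{15}i(\mathcal G^{*i}*\lambda_{m-1})(E).\tag{6}$$

Fix a finite $\eta_0$-net of $\{x(t)\}$ in $\mathrm{dist}$. If $\mathrm{dist}(x(t),x(t'))\le3\eta_0$, then $t$ is within torus distance $\frac32\pi\eta_0\sqrt r$ of $t'$ or of $t'+(\pi,\dots,\pi)$. By the volume bound for Euclidean balls, this has probability at most $2(4\eta_0)^r$ for fixed $t'$. Choose $\eta_0<1/4$ so small that this is at most $m^{-10}$ for large $m$.

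Let $S$ be the sum of $\varphi$ over the $m$ selected records of a block. These records are independent and uniform. Let $z(S)$ be any rule for choosing a net point, and consider the event $\mathrm{dist}(x(t^{(1)}),z(S))\le3\eta_0$.

Condition on $t^{(1)}$ and apply (6). It then suffices to bound the probability of the same event when independent $\mathcal N(0,iDI)$ noise is added to $S$. Compare this noisy experiment with the one in which $\varphi(t^{(1)})$ is also removed from $S$. In the latter, the guess is independent of $t^{(1)}$, so the event has probability at most $m^{-10}$. The likelihood ratio has second moment at most $\sup_te^{\|\varphi(t)\|^2/(iD)}\le e$. By Cauchy–Schwarz and (6), the original event has probability $O(m^{-5})$.

Let $h(S)$ be the maximum, over net points $z$, of the conditional probability given $S$ that some record of the block is within $3\eta_0$ of $z$. A union bound over the $m$ records gives $\mathbb Eh(S)=O(m^{-4})$.

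*All blocks.* Call a block *exposed* if $h(S)>1/m$. This has probability $O(m^{-3})$. By Markov's inequality, the exposed blocks contain at most $n/\log^2n$ records, with probability $1-o(1)$.

Suppose first that the attacker sees only the block sums $S$. Round each of its guesses to a nearest point in the union of the nets. If its output is $\eta_0$-sound, every rounded guess is within $3\eta_0$ of a record. That record lies in the same block, because distinct blocks are at distance $\sqrt2$.

If the output recovers a record in an unexposed block, then some rounded guess lies in such a block. Given the sums and the attacker's coins, the first such guess is within $3\eta_0$ of a record with probability at most $1/m$. This proves (b) for attackers who see only the block sums.

*From sums to mixtures.* Draw a second dataset from the conditional law given the block sums. The two datasets have identical moment tensors up to order $2r$. Apply Lemma 3 with $u=x/\sqrt\ell$, $\Xi=I$, $\rho=n^{-1/2}$ and $k=a_0=r$. For large $n$, the two mixture laws differ by at most $n^{-r/3}$.

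Hence $n^{r/4}$ mixtures can be simulated from the block sums, changing their joint law with the dataset by $o(1)$. Since $r=\Theta(\log\log n)$, the theorem follows. ∎

## E PROOF OF THEOREM 3

**Part (a):** Write $\tau=\tau_i(k,B)$, $u_j=(\ell\Gamma_X)^{-1/2}x_j$ and $\Xi=\sigma^2\Gamma_X^{-1}$. We may assume $\sqrt\tau\le\gamma/2\le1/8$, since otherwise the bound is trivial. We will imitate $x_i$ by slightly changing the other rates.

Put $z=(\sum_j\phi_j\phi_j^\top+B^{-2}I)^{-1}\phi_i$ and $a_j=\langle\phi_j,z\rangle$. Then

$$\phi_i=\sum_ja_j\phi_j+B^{-2}z,\qquad a_i=\tau,\qquad\|a\|^2+B^{-2}\|z\|^2=\tau .$$

Set $c_i=-1$, and $c_j=a_j/(1-\tau)$ for $j\ne i$. It follows that

$$\sum_{j\ne i}c_j^2\le\frac\tau{1-\tau},\qquad\|c\|_1\le2\sqrt n,\qquad\Big\|\sum_jc_j\phi_j\Big\|\le\frac1B .$$

The rates $w'=w+w_ic$ satisfy $w_i'=0$, and $w_j'\ge1/2$ for $j\ne i$.

Let $\mu_t$ be the law of a whitened mixture with rates $(1-t)w+tw'$. This is a compound Poisson law convolved with the noise, so $\frac d{dt}\mu_t=\nu*\mu_t$ with $\nu=pw_i\sum_jc_j(g_{u_j}-\delta_0)$. Along the path,

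$$\mathbb E\Sigma\succeq\tfrac12(I-pu_iu_i^\top)\succeq\tfrac7{16}I .$$

Lemma 2, (4) and (5) give

$$\mathrm{TV}(\mu_0,\mu_1)\le4^k/B+5n^2(4\rho)^k+5n^2e^{-1/(25\rho)}.$$

For $T$ mixtures, the distance is at most $T$ times this bound.

It remains to compare $(w'_j)_{j\ne i}$ with $(w_j)_{j\ne i}$. Given $w_i$, their laws differ by a translation $v$ with $\|v\|\le\frac54\sqrt{\tau/(1-\tau)}$. The square root of the jitter density has a derivative of $L^2$ norm $\pi/(2\gamma)$. Squared Hellinger distance is subadditive over products, so the two laws are at total variation distance at most $\pi\|v\|/(2\gamma)\le2\sqrt\tau/\gamma$. The triangle inequality proves (a).

**Part (b):** Put $M=30n^2T/\alpha$, $k=\lceil\log M/\log\log M\rceil$ and $B=4^kM$. Each of the three terms in (a) that are proportional to $T$ is at most $\alpha/6$. Hence $\mathrm{Adv}_i(T)\ge\alpha$ implies $\tau_i(k,B)\ge(\alpha\gamma/4)^2$. Since $k^kB=M^{O(1)}$, Theorem 4 with $L=(4/(\alpha\gamma))^2$ gives the claim. ∎
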